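# Periodic Mass Testing Is Optimal for Containing a Well-Mixed SEIR Outbreak When Latency Is Not Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many tests does it take to stop an epidemic if the health authority may choose freely whom to test and when? We answer this for the stochastic SEIR epidemic in a homogeneously mixing population of $N$ people. Tests miss latent infections, detect infectious people with probability $p$, and lead to immediate isolation. The outbreak starts from $n$ unknown cases, with $n\to\infty$ and $n/N\to0$. The authority holds a stockpile of $rN\ln n$ tests and receives $cN$ more per day. If the mean latent period is at least a quarter of the mean infectious period, we find the exact boundary in the $(c,r)$ plane between containment and failure. Above it, testing everyone simultaneously at equal intervals keeps the outbreak of order $n$. Below it, under every adaptive policy, a positive fraction of the population is infected with probability tending to one. Some condition on latency is necessary. When tests cannot be stored, we find the exact daily threshold for every latent period. It is attained by testing people in rotation and is strictly higher. Both daily thresholds lie strictly below the rate that random sampling requires.

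## I. Introduction

An authority that fights an outbreak by testing needs to know whether it has enough tests. Niazi et al. [1] posed this question in two forms for their SIDUR model. Their best-effort strategy (BEST) is the smallest daily number of tests that halts growth. Their constant optimal strategy (COST) spreads a finite stockpile evenly over time. They left dynamic policies open. Their model also gives every testable person the same chance of being infected, which ignores when that person last tested negative.

Later work has treated timing and selection separately. Acemoglu et al. [2] optimize a dynamic testing rate under a prevalence cap, with random sampling. Other authors evaluate particular schedules. Periodic screening is known to beat random screening [3], [4], and its performance [5] and that of mass campaigns [6] have been modeled in detail. Closest to our work, Taipale, Kontoyiannis and Linnarsson [7] compare several regimens. They rank simultaneous testing above staggered testing, and both above random sampling. For early detection, staggering can be better [8]. To our knowledge, none of these works bounds what an arbitrary policy can achieve when it chooses both the people and the times.

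We prove such bounds, with matching policies, for the homogeneously mixing stochastic SEIR model with $N$ people and $n$ initial cases, where $1\ll n\ll N$. Tests miss latent infections, and the authority has no symptoms or contact lists to guide it.

1. *Without storage*, the threshold is $c_{\rm rot}N$ tests per day, attained by a fixed rotation (Theorem 2).
2. *With storage*, suppose the mean latent period is at least a quarter of the mean infectious period. Then the threshold is $c^*N$ tests per day, with $c^*<c_{\rm rot}$. A smaller supply $cN$ must be supplemented by a stockpile of $(r^*(c)+o(1))N\ln n$ tests. Equally spaced rounds of simultaneous testing attain both limits (Theorem 5).

The quantities $c^*$ and $r^*(c)$ come from a $2\times2$ matrix. The lower bounds hold even if the authority sees the true size of every compartment, while the optimal policies use no feedback.

The second result is not a general averaging principle: with very short latency, a rotation can need fewer tests than mass testing (Proposition 7). Its proof rests on a function of the risk profile of the whole population, which grows at a guaranteed rate and which one test can lower only by a fixed amount. This function is in the spirit of the antinorms of [9] and the geometric averaging of [10]. The new ingredient is an optimization over weights constrained in quadratic mean.

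Section II presents the model and reduces adaptive policies to a linear system. Sections III and IV treat testing without and with storage. Section V concludes.

## II. Model Design

### A. Model Equations

Let $x_S(t)$, $x_E(t)$ and $x_I(t)$ count the susceptible, latent and undetected infectious people. Everyone else is permanently removed.

**Assumption 1.**

1. At time $0$, a uniformly random set of $n$ people is latent and the others are susceptible.
2. Each undetected infectious person makes contacts at rate $\beta$. Each contact is with a uniformly chosen person, who becomes latent if susceptible.
3. Latent people become infectious at rate $\sigma>0$; we call this event the *onset*. Infectious people recover at rate $\gamma\in(0,\beta)$.
4. Each test of an undetected infectious person is positive independently with probability $p\in(0,1]$, and the person is then removed. All other tests are negative.

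We write $q=1-p$, with $0^0=1$. Let $F(t)=N-x_S(t)$, and let $F=F(\infty)$ be the final size.

Random sampling at rate $u$ detects cases at rate $pux_I/N$. This is the early-outbreak detection term of [1] with specificity parameter $\theta=0$ and sensitivity $p$. The corresponding BEST rate is $c_{\rm BEST}N$, where $c_{\rm BEST}=(\beta-\gamma)/p$. We add a latent stage because otherwise one round of perfect tests would end any outbreak.

### B. Control Input and Measured Outputs

A *policy* decides whom to test and when. Its decisions at time $t$ may depend on the parameters, private randomness, all earlier results, and the compartment sizes on $[0,t)$. Many tests may be made at one instant. Let $U(t)$ be the number made in $[0,t]$. We consider two supply constraints:

$$U(t)-U(s)\le cN(t-s)+1\quad(0\le s<t),\tag{1}$$

$$U(t)\le N(r\ln n+ct)\quad(t\ge0).\tag{2}$$

Under (1), unused tests are lost. Under (2), they are stored. The constants $c,r\ge0$ are fixed, and limits are taken as $n\to\infty$ with $n/N\to0$.

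A policy *contains* the outbreak if $F/n$ is bounded in probability. Containment is *impossible* if, for some $\delta>0$, we have $\mathbb P(F\ge\delta N)\to1$ uniformly over all policies obeying the constraint.

Tests cannot distinguish latent from susceptible people. So, given the observations and the names and histories of everyone who has had an onset, the latent people are by symmetry a uniformly random subset of the rest. We may therefore keep each case anonymous while latent and give it a uniformly random unused name at onset. The word *history* refers to this construction.

### C. Reduction to a Linear Model

Take a finite set $\Lambda$ of people and a schedule of tests on them. Write $\langle\cdot\rangle$ for the average over $k\in\Lambda$. The *linear model* is

$$\dot L=\beta\langle i_k\rangle-\sigma L,\qquad \dot i_k=\sigma L-\gamma i_k,\qquad L(0)=1,\quad i_k(0)=0,\tag{3}$$

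where each test of person $k$ multiplies $i_k$ by $q$. If $n_k(s,t)$ counts the tests of $k$ in $(s,t]$, then

$$\langle i_k(t)\rangle=\sigma\int_0^tG(s,t)L(s)\,ds,\tag{4}$$

with $G(s,t)=e^{-\gamma(t-s)}Q(s,t)$ and $Q(s,t)=\langle q^{n_k(s,t)}\rangle$. Note that $L(t)\ge e^{-\sigma t}$ for every schedule.

The next result shows that adaptation cannot do much better than (3) predicts for the schedule actually used.

**Proposition 1.** *Fix $\beta'\in(0,\beta)$ and $H>0$. There are $\delta_0,\eta,C>0$ such that the following holds for every $\delta\le\delta_0$, every $N$, every policy and every time $t_0$. Given the history up to $t_0$, with $m=x_E(t_0)\ge1$, one of these events occurs with probability at least $1-Ce^{-\eta m}$:*

*(a) $F(t_0+H)\ge\delta N$.*

*(b) There is a set $\Lambda$ with $|\Lambda|\ge(1-\delta)N$ such that $x_E(t_0+H)\ge mL(H)/2$. Here $L$ solves (3) with $\beta'$ in place of $\beta$, for the tests made on $\Lambda$ after $t_0$, with time measured from $t_0$.*

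*Proof.* Shift $t_0$ to $0$ and assume $F(0)<\delta N$. Take $\delta\le\min(1/3,1-\beta'/\beta)$ and put $\Gamma=\lceil3e^{\beta H}\rceil$.

*Step 1: marking.* Mark the $m$ latent cases. When a marked case infects someone, mark the new case with probability $\beta'N/(\beta x_S)$. Stop at time $H$, or earlier if $F$ reaches $\delta N$ or the number of marked cases reaches $\Gamma m$. Until then the marking probability is at most one, and each undetected infectious marked case produces marked cases at rate $\beta'$.

Draw names in advance for the unmarked onsets, until $\lfloor\delta N\rfloor$ names are used or reserved, and condition on them. Let $\Lambda$ be the remaining names. The marked cases draw their names from $\Lambda$ without replacement. They need at most $\nu=\min(\Gamma m,\lfloor\delta N\rfloor)\le|\Lambda|/2$ names.

Let $X(t)$ and $Y(t)$ count the marked cases that are latent and undetected infectious, respectively. Call the outcome *bad* if the number of marked cases reaches $\Gamma m$, or if we reach time $H$ with $X(H)<mL(H)/2$. It suffices to bound the probability of a bad outcome.

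*Step 2: independent names.* Relative to $\nu$ independent uniform names, sampling without replacement has density at most

$$\prod_{j<\nu}(1-j/|\Lambda|)^{-1}\le e^{\nu^2/|\Lambda|}\le e^{2\delta\Gamma m}.\tag{5}$$

We may thus use independent names, at the price of this factor. In the modified process, a test acts independently on each infectious case bearing the tested name. The policy stops testing if it sees something impossible in the true process.

Condition on the history of the modified process with the names of undetected marked cases hidden. The likelihood factorizes over cases, so the hidden names are independent. A case with onset at $s$ that is still infectious at $t$ has name $k$ with probability proportional to $q^{n_k(s,t)}$. Hence each test detects such cases independently, with probability one minus the ratio of the values of $Q(s,\cdot)$ after and before the test.

We can therefore generate this history as follows. Attach independent uniform variables $\xi_j,\xi_j'$ on $[0,1]$ to the $j$th marked onset, which occurs at time $s_j$. That case remains undetected and infectious exactly while

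$$\xi_j\le Q(s_j,t)\quad\text{and}\quad\xi_j'\le e^{-\gamma(t-s_j)}.\tag{6}$$

By the usual time change [11], the numbers of marked onsets and of new marked cases are $J(t)=P_1(\sigma\int_0^tX)$ and $P_2(\beta'\int_0^tY)$, where $P_1,P_2$ are unit Poisson processes.

*Step 3: concentration.* Fix $\varepsilon\in(0,1)$. By enlarging $C$ we may assume $\varepsilon m\ge1$. Cover the indices $1,\dots,\Gamma m$ by consecutive groups of size $g=\lceil\varepsilon m\rceil$. Consider the event that both of the following hold:

- $|P_l(x)-x|\le\varepsilon m$ for $l=1,2$ and all $x\le(\beta+\sigma)\Gamma Hm$.
- In every group, the empirical distribution function of the pairs $(\xi_j,\xi_j')$ is uniformly within $\varepsilon$ of $(x,y)\mapsto xy$.

Chernoff bounds on finite grids show that this event fails with probability at most $Ce^{-2\eta m}$. The constants do not depend on $\delta$, $N$ or the policy. We show that, for small $\varepsilon$, the event excludes a bad outcome.

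The total number $Z$ of marked cases satisfies $Z(t)\le2m+\beta\int_0^tZ$. Thus $Z\le2me^{\beta H}<\Gamma m$.

Both bounds in (6) are nondecreasing in $j$. Take a group, with first index $j_1$ and last index $j_2$, whose onsets have all occurred. Its contribution to $Y(t)$ differs from its sum of $G(s_j,t)$ by at most $g\,[G(s_{j_2},t)-G(s_{j_1},t)+\varepsilon]$. Summing over groups, and allowing for one incomplete group, gives

$$\Big|Y(t)-\int_0^tG(s,t)\,dJ(s)\Big|\le2g+\varepsilon\Gamma m.$$

The signed measure $dJ-\sigma X\,ds$ has mass at most $2\varepsilon m$ in absolute value on each interval. Since $G(\cdot,t)$ is monotone with values in $[0,1]$, we obtain

$$\Big|Y(t)-\sigma\int_0^tG(s,t)X(s)\,ds\Big|\le(6+\Gamma)\varepsilon m.$$

We also have $|X(t)-m-\int_0^t(\beta'Y-\sigma X)|\le2\varepsilon m$. Comparing with (3) and (4), Gronwall's inequality gives $|X-mL|\le C_1\varepsilon m$, where $C_1$ depends only on $\beta,\sigma,H$. Choosing $\varepsilon\le e^{-\sigma H}/(2C_1)$ yields $X(H)\ge mL(H)/2$.

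Finally, require $\delta\le\eta/(2\Gamma)$, so that the factor (5) is at most $e^{\eta m}$. ∎

## III. Optimal Testing Without Storage

Let $\phi$ be the piecewise linear function on $[0,\infty)$ with $\phi(j)=q^j$ at the integers. It is convex and nonincreasing. Define

$$R(c)=\beta\int_0^\infty e^{-\gamma\tau}\phi(c\tau)\,d\tau .$$

This function decreases strictly from $\beta/\gamma$ to $0$. Let $c_{\rm rot}$ solve $R(c)=1$. The *rotation* at rate $c$ tests person $j \bmod N$ at time $j/(cN)$, for $j=1,2,\dots$. Reproduction numbers of this kind are known [3], [4]. The point of the next theorem is the converse.

**Theorem 2.** *Under Assumption 1 and constraint (1), the rotation contains the outbreak if $c>c_{\rm rot}$. Containment is impossible if $c<c_{\rm rot}$.*

*Proof.* Under the rotation, dominate the epidemic by a branching process in which every contact creates a case with a uniformly random name. Over any $j$ consecutive tests, the average of $q^{n_k}$ is $\phi(j/N)$. So, given its onset time, a case has mean offspring at most

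$$\beta\int_0^\infty e^{-\gamma\tau}\phi\big((c\tau-1/N)_+\big)\,d\tau .$$

This tends to $R(c)$. If $R(c)<1$, then $\mathbb EF=O(n)$.

Now let $c<c_{\rm rot}$. Choose $\beta'<\beta$, $c'>c$ and $\varepsilon>0$ so that $\beta'e^{-\gamma\tau}\phi(c'\tau+\varepsilon)$ has integral greater than one. Let $\chi$ be its convolution with $\sigma e^{-\sigma\tau}$, which has the same integral.

For $\delta\le1-c/c'$, large $N$ and $|\Lambda|\ge(1-\delta)N$, Jensen's inequality gives

$$Q(s,t)=\langle\phi(n_k)\rangle\ge\phi(\langle n_k\rangle)\ge\phi(c'(t-s)+\varepsilon).$$

Thus the solution of (3) with rate $\beta'$ satisfies $L\ge e^{-\sigma t}+\chi*L$. It therefore dominates the solution $L_0$ of the corresponding equality.

The function $L_0$ is unbounded. Otherwise its Laplace transform would satisfy $\hat L_0(\lambda)(1-\hat\chi(\lambda))=1/(\lambda+\sigma)$ for all $\lambda>0$, which fails where $\hat\chi=1$.

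Choose $H$ with $L_0(H)\ge4$, and apply Proposition 1 on successive intervals of length $H$. Except with probability $\sum_{j\ge0}Ce^{-\eta2^jn}\to0$, the latent count at least doubles on each interval until $F$ reaches $\delta N$. It cannot double forever. ∎

## IV. Optimal Testing With Storage

### A. Computation of the Mass Testing Policy

*Periodic mass testing* tests everyone at times $T,2T,\dots$, for as long as (2) allows. Define

$$M=\begin{pmatrix}-\sigma&\beta\\ \sigma&-\gamma\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&q\end{pmatrix},\qquad \ell(T)=-\ln\operatorname{spr}(De^{TM}),$$

where $\operatorname{spr}$ is the spectral radius. Thus $\ell(T)$ is the logarithmic reduction per round.

The eigenvalues $\lambda_-<0<\lambda_+$ of $M$ solve $(\lambda+\sigma)(\lambda+\gamma)=\beta\sigma$. Put

$$\pi_+=\frac{\lambda_++\sigma}{\lambda_+-\lambda_-},\qquad\pi_-=\frac{\lambda_++\gamma}{\lambda_+-\lambda_-}=1-\pi_+ .$$

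The spectral projections of $M$ for $\lambda_+$ and $\lambda_-$ have diagonals $(\pi_-,\pi_+)$ and $(\pi_+,\pi_-)$, respectively.

**Proposition 3.** *The function $\ell$ is concave and has a unique positive zero $T^*$. It is positive on $(0,T^*)$. Set $c^*=1/T^*$ and, for $0\le c<c^*$,*

$$\kappa(c)=\max_{0\le T\le T^*}\frac{\ell(T)}{1-cT},\qquad r^*(c)=\frac1{\kappa(c)}.\tag{7}$$

*Then $c^*$ is continuous in $\beta$, and $\kappa$ is continuous in $(c,\beta)$. With $\kappa=\kappa(c)$ and $\mu=c\kappa$, we have $\mu<\lambda_+$ and*

$$\ell(T)+\mu T\le\kappa\quad\text{for all }T\ge0.\tag{8}$$

*Proof.* A diagonal change of basis turns $M$ into a symmetric matrix $\tilde M$, so

$$e^{-\ell(T)}=\max_{|v|=1}v^\top D^{1/2}e^{T\tilde M}D^{1/2}v .$$

Each quadratic form is a nonnegative combination of $e^{\lambda_\pm T}$. Hence their maximum is log-convex in $T$. Taking $v=(1,0)$ for the lower bound gives

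$$\pi_-e^{\lambda_+T}\le e^{-\ell(T)}\le e^{\lambda_+T}.\tag{9}$$

Since $1$ is a simple eigenvalue of $D$, we have $\ell(0)=0$ and $\ell'(0)=\sigma$. So $\ell$ has a unique positive zero, where it changes sign. The continuity claims follow from the joint continuity of $\ell$ in $(T,\beta)$.

The concave function $\ell(T)+\mu T-\kappa$ is negative at $0$ and at $T^*$. Its maximum between them is zero, so this maximum is global. Its asymptotic slope must be negative, and by (9) that slope is $\mu-\lambda_+$. ∎

### B. A Bound for Every Schedule

**Proposition 4.** *Assume $\sigma\le4\gamma$. Let $0\le c<c^*$, $\kappa=\kappa(c)$ and $\mu=c\kappa$. There is a constant $K$ such that, for every $\Lambda$ and every schedule, the solution of (3) satisfies*

$$\ln L(t)\ge\mu t-\kappa\,\langle n_k(0,t)\rangle-K\quad\text{for all }t\ge0 .$$

*Proof.* Put $a=\mu+\gamma$, $b=\sigma-\gamma$ and $f(y)=\sigma+by-\beta y^2$. Along a solution of $\dot x=Mx$, the ratio $y=x_2/x_1$ obeys $\dot y=f(y)$.

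*Step 1: a function of one variable.* The function $f$ is positive on $[0,(\lambda_++\sigma)/\beta)$. This interval contains $y_0=(\mu+\sigma)/\beta$, because $\mu<\lambda_+$. Define

$$w(y)=\int_0^{\min(y,y_0)}\frac{\mu+\sigma-\beta s}{f(s)}\,ds,\qquad \rho(y)=1-yw'(y).$$

Then $w$ is $C^1$ and nondecreasing, and $0\le w\le K:=w(y_0)$.

For $y\le y_0$ we have $\rho(y)=(\sigma-ay)/f(y)$. This is positive because $(\mu+\gamma)(\mu+\sigma)<\beta\sigma$. For $y\ge y_0$ we have $\rho(y)=1$. Thus $0<\rho\le1$ everywhere.

By construction, $\beta y-\sigma+w'(y)f(y)\ge\mu$, with equality for $y\le y_0$. Rearranged, this reads

$$\beta y\rho(y)+\sigma w'(y)\ge a+b\rho(y).\tag{10}$$

We also claim that

$$w(y)-w(qy)\le\kappa\quad\text{for all }y\ge0.\tag{11}$$

It suffices to consider $0<y\le y_0$. Solve $\dot x=Mx$ from $(1,qy)$ until the time $T$ at which $x_2/x_1=y$. Then $(1,y)$ is a positive eigenvector of the nonnegative matrix $e^{TM}D$, with eigenvalue $x_1(T)$. Hence $x_1(T)=e^{-\ell(T)}$. Along this solution, $\ln x_1+w(x_2/x_1)$ grows at rate exactly $\mu$. Therefore $w(y)-w(qy)=\mu T+\ell(T)$, and (8) gives (11).

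*Step 2: a function of the whole population.* Let $z_k=i_k/L$ and define

$$V=\ln L+\max\Big\{\big\langle\ln v_k+w(z_k/v_k)\big\rangle:\ v_k>0,\ \langle v_k^2\rangle=1\Big\}.$$

The choice $v_k\equiv1$ gives a nonnegative value, and $\langle\ln v_k\rangle\le0$ always. Hence

$$\ln L\le V\le\ln L+K.$$

Only weights with $\langle\ln v_k\rangle\ge-K$ can compete. They form a compact set, so the maximum is attained and is continuous in $z$.

Keeping the weights fixed across a test and using (11), we see that one test lowers $V$ by at most $\kappa/|\Lambda|$. It remains to show that $V$ grows at rate at least $\mu$ between tests.

*Step 3: growth between tests.* Fix a time and maximizing weights $v_k$. Write $y_k=z_k/v_k$, $\rho_k=\rho(y_k)$, $\bar\rho=\langle\rho_k\rangle$ and $\bar z=\langle z_k\rangle$. The Lagrange condition says that $\rho_k/v_k$ is proportional to $v_k$. Thus

$$\rho_k=\bar\rho\,v_k^2,\qquad\text{and so}\qquad\bar\rho\,z_k=\rho_ky_k/v_k .\tag{12}$$

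From (3), $\dot L/L=\beta\bar z-\sigma$ and $\dot z_k=\sigma+(b-\beta\bar z)z_k$. Freezing the weights bounds the lower right Dini derivative of $V$:

$$
\begin{aligned}
D_+V&\ge\beta\bar z-\sigma+(b-\beta\bar z)(1-\bar\rho)+\sigma\big\langle w'(y_k)/v_k\big\rangle\\
&=-\gamma-b\bar\rho+\Big\langle\frac{\beta y_k\rho_k+\sigma w'(y_k)}{v_k}\Big\rangle\\
&\ge-\gamma-b\bar\rho+\sqrt{\bar\rho}\,\big\langle\psi(\rho_k)\big\rangle ,
\end{aligned}
$$

where $\psi(x)=ax^{-1/2}+bx^{1/2}$. The second line uses (12), and the third uses (10) and (12).

Now $\psi''(x)=\tfrac14x^{-5/2}(3a-bx)$. This is nonnegative on $(0,1]$, because $b\le3\gamma\le3a$. Jensen's inequality gives

$$D_+V\ge-\gamma-b\bar\rho+\sqrt{\bar\rho}\,\psi(\bar\rho)=a-\gamma=\mu .$$

Since $V(0)=0$, we conclude that $V(t)\ge\mu t-\kappa\langle n_k(0,t)\rangle$. Finally, $\ln L\ge V-K$. ∎

### C. The Containment Boundary

**Theorem 5.** *Consider Assumption 1 and constraint (2).*

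*(i) Periodic mass testing contains the outbreak if $c>c^*$, using the period $1/c$. It also does so if $c<c^*$ and $r>r^*(c)$, using a period that attains the maximum in (7).*

*(ii) Suppose $\sigma\le4\gamma$. If $c<c^*$ and $r<r^*(c)$, containment is impossible.*

*Proof.* (i) Let $x=(\mathbb Ex_E,\mathbb Ex_I)$. Between rounds, $\dot x\le Mx$ componentwise, and each round multiplies $x$ by $D$. Since $M$ has nonnegative off-diagonal entries, after $j$ rounds

$$x\le(De^{TM})^j(n,0)^\top=O(ne^{-j\ell(T)}).$$

The last estimate follows from the symmetrization in Proposition 3. In both cases $\ell(T)>0$, so the expected number of infections up to the last round is $O(n)$.

If $T=1/c$, the rounds continue forever. Otherwise, (2) allows $\lfloor r\ln n/(1-cT)\rfloor$ rounds. The probability that a latent or undetected infectious case remains after them is $O(n^{1-r\kappa(c)})\to0$.

(ii) By continuity, choose $\beta'\in(\gamma,\beta)$ and $c'>c$ such that $c'$ is below the threshold $c^*$ for $\beta'$, and $r\kappa'<1$. Here $\kappa'$ is the value of (7) for $(c',\beta')$. Let $K$ be the corresponding constant in Proposition 4. Choose $\delta_1>0$ so small that

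$$\alpha:=1-\frac{r\kappa'}{1-\delta_1}>0,\qquad \omega:=\kappa'\Big(c'-\frac{c}{1-\delta_1}\Big)>0 .$$

Choose $H$ with $\omega H\ge K+\ln2+1$. Take $\delta=\min(\delta_0,\delta_1)$, with $\delta_0$ from Proposition 1.

Apply Proposition 1 on successive intervals of length $H$. If (b) holds on the first $j$ intervals, then Proposition 4 and (2) give

$$
\begin{aligned}
\ln x_E(jH)&\ge\ln n+j\,(c'\kappa'H-K-\ln2)-\frac{\kappa'U(jH)}{(1-\delta)N}\\
&\ge\alpha\ln n+j .
\end{aligned}
$$

This cannot hold for every $j$, so (b) fails on some first interval. On that interval (a) holds, except on an event of total probability at most

$$\sum_{j\ge0}C\exp(-\eta n^\alpha e^j)\to0 .$$

The bound does not depend on the policy. ∎

**Remark 1.** Let $\sigma\le4\gamma$. With $r=0$, the theorem gives the daily threshold $c^*N$. With $c=0$, it shows that the stockpile needed to end the outbreak is asymptotic to $N\ln n/\max_T\ell(T)$. Since $\mu<\lambda_+$, we have $r^*(c)>c/\lambda_+$. The required stockpile therefore jumps at $c^*$: even a slight shortfall in daily supply costs order $N\ln n$ stored tests.

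### D. Comparison With BEST

Let $h(x)=(1-e^{-x})^{-1}-x^{-1}$, with $h(0)=1/2$. This function is positive. Moreover, $h-1/2$ is odd and strictly concave on $(0,\infty)$.

**Proposition 6.** *For every $\sigma>0$, the thresholds $c_{\rm rot}$ and $c^*$ are the respective solutions of*

$$\frac1p=\frac c{\beta-\gamma}+h\Big(-\frac\gamma c\Big),\tag{13}$$

$$\frac1p=\frac c{\beta-\gamma}+\pi_+h\Big(\frac{\lambda_+}c\Big)+\pi_-h\Big(\frac{\lambda_-}c\Big).\tag{14}$$

*They satisfy $c^*<c_{\rm rot}<c_{\rm BEST}$.*

*Proof.* With $x=\gamma/c$, integration by parts gives

$$R(c)=\frac\beta\gamma\Big(1-\frac{p(1-e^{-x})}{x(1-qe^{-x})}\Big).$$

The equation $R(c)=1$ rearranges to (13). Since $h>0$, we get $c_{\rm rot}<c_{\rm BEST}$.

Next, the matrix determinant lemma gives

$$\det(\mathrm{Id}-De^{TM})=\det(\mathrm{Id}-e^{TM})\,(1-p\Phi(T)),\qquad\Phi(T)=\sum_\pm\frac{\pi_\pm}{1-e^{-\lambda_\pm T}} .$$

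The first factor on the right is negative for $T>0$. The eigenvalues of $De^{TM}$ are nonnegative and their product is less than one. Hence $\ell(T)$ has the sign of $p\Phi(T)-1$. As $\sum_\pm\pi_\pm/\lambda_\pm=(M^{-1})_{22}=1/(\beta-\gamma)$, the right side of (14) equals $\Phi(1/c)$. This proves (14).

Consider the chord of $h$ joining the points with abscissas $\lambda_-/c$ and $\lambda_+/c$. The ratio $(h(x)-1/2)/x$ decreases strictly in $|x|$, and $\lambda_+<|\lambda_-|$. So the chord lies above $h$ at $0$. By convexity of $h$ on the negative axis, it also lies above $h$ at $\sum_\pm\pi_\pm\lambda_\pm/c=-\gamma/c$. Thus the right side of (14) exceeds that of (13). It follows that $\ell(1/c_{\rm rot})>0$, that is, $c^*<c_{\rm rot}$. ∎

The table evaluates these formulas for a two-day mean latent period, a five-day mean infectious period and $p=0.9$. Rates are in tests per person per day.

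| $\beta/\gamma$ | $c_{\rm BEST}$ | $c_{\rm rot}$ | $c^*$ (period) | $r^*(0)$ (period) |
|---|---|---|---|---|
| 1.375 | 0.083 | 0.063 | 0.052 (19.3 days) | 1.39 (3.7 days) |
| 2.8 | 0.400 | 0.244 | 0.238 (4.2 days) | 2.82 (1.5 days) |

In both rows the optimum saves about 40% of the BEST rate. In the second row, Theorem 5 also certifies that no policy improves on the simple rotation by more than 3%.

### E. The Role of Latency

The condition $\sigma\le4\gamma$ was used only for the convexity of $\psi$. It cannot simply be dropped.

**Proposition 7.** *Fix $\beta>\gamma$ and let $p=1$. For all sufficiently large $\sigma$, there is $r<r^*(0)$ for which a rotation contains the outbreak under (2) with $c=0$.*

*Proof.* Put $\kappa_1=1+\ln(\sigma/\beta)$, $\lambda=\sigma/2$ and $T=\kappa_1/\lambda$. Run the rotation at rate $1/T$ until the stockpile ends, at time $Tr\ln n$.

In the branching process of Theorem 2, let $E$ and $I$ be the mean numbers of latent and undetected infectious cases. Until testing ends,

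$$\dot E=\beta I-\sigma E,\qquad I(t)\le\sigma\int_0^t\Big(1-\frac\tau T+\frac1N\Big)_+E(t-\tau)\,d\tau .$$

When $\sigma$ is so large that $\kappa_1\ge4e$,

$$\beta\sigma\int_0^Te^{\lambda\tau}\Big(1-\frac\tau T\Big)d\tau<\frac{\beta\sigma e^{\kappa_1}}{\lambda\kappa_1}=\frac{2e\sigma}{\kappa_1}\le\sigma-\lambda .$$

So, for large $N$, the function $ne^{-\lambda t}$ is a supersolution for $E$, and $E+I=O(ne^{-\lambda t})$. As in Theorem 5(i), any $r>1/\kappa_1$ then suffices.

On the other hand, (9) gives $\kappa(0)\le\ln(1/\pi_-)=\ln(\sigma/\beta)+o(1)$ as $\sigma\to\infty$. Hence $1/\kappa_1<r^*(0)$ for large $\sigma$. ∎

## V. Conclusion

We determined the least supply of tests that contains a well-mixed stochastic SEIR outbreak, over all adaptive choices of whom and when to test. Without storage, a rotation is optimal. With storage, and a mean latent period at least a quarter of the mean infectious period, periodic mass testing is optimal for both the daily supply and the stockpile. Feedback improves neither threshold.

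We have not determined the behavior exactly on the boundary, the largest range of $\sigma$ in which mass testing is optimal, or the optimal schedule beyond that range. Structured contacts, non-exponential latent periods and symptom-guided testing also remain open.
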